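# Asymmetry of the Primal and Dual Approaches to Distributional Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distributional learner asks membership queries on objects assembled from pieces of its examples. We ask how many pieces a query needs. Four suffice for context-deterministic context-free grammars. For congruential ones, their primal counterpart, we show that logarithmically many are necessary and sufficient. In general grammar formalisms this becomes a difference in running time. If derivation trees have polynomially many leaves, congruential grammars are learnable with a minimally adequate teacher in quasi-polynomial time, and this cannot be improved in general.

## 1 Introduction

Distributional learning algorithms come in pairs. A *primal* learner names its nonterminals by substructures of examples, and a *dual* learner names them by contexts. Yoshinaka (2015) develops both for arbitrary formalisms with context-free derivation trees. The two halves of that theory are symmetric except when the learner has a minimally adequate teacher. The dual learner, for context-deterministic grammars (Shirakawa and Yokomori, 1993), then needs only efficient composition and decomposition of objects. The primal learner, for congruential grammars (Clark, 2010), is given the further Assumption 4, that yields are not much larger than their derivation trees. The reason is that it analyzes a counterexample by replacing more and more of its parts, so that its queries drift away from the examples.

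Is this drift a defect of the algorithm, or is it inherent in the learning problem? We show that it is inherent, and we measure it. Let $N$ bound the sizes of the target grammar and of each counterexample. Congruential context-free grammars (CFGs) are learnable in polynomial time with queries that concatenate $O(\log N)$ substrings of counterexamples. For some $\delta>0$, every learner confined to $\delta\log N$ substrings needs time $2^{N^{\Omega(1)}}$. This lower bound is unconditional and allows arbitrary CFGs as hypotheses.

The table gives the consequences for general formalisms. Assumption 4′ is a converse of Assumption 4, bounding the number of leaves of a derivation tree in terms of its yield. In all of these cases, context-deterministic grammars are learnable in polynomial time.

| Further assumptions | Upper bound | Lower bound for a suitable formalism |
|---|---|---|
| 4 and 4′ | $N^{O(1)}$ | |
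| 4′ alone | $2^{(\log N)^{O(1)}}$ | $2^{\Omega((\log N)^r)}$, for any fixed $r$ |
| 4 alone, or neither | $2^{N^{O(1)}}$ | $2^{\Omega((\log N)^r)}$, and $2^{N^{\delta}}$ under a cryptographic hypothesis |

The first row is essentially Yoshinaka's result. The last row shows that Theorem 3 of that paper, which assumes only Assumption 4, needs a further hypothesis. We give one that covers CFGs and makes Assumption 4 unnecessary.

The closest earlier work on restricted queries concerns queries within small Hamming distance of random examples (Awasthi et al., 2013). Bary-Weisberg et al. (2016) make such queries useless by replication and majority voting. We also use voting, but a single splice can alter a constant fraction of a string, so their results do not apply here. Our treatment of equivalence queries adapts the approximate fingerprints of Angluin (1990), with an interchange argument in the spirit of Ogden et al. (1985). The upper bounds borrow the heaviest-first evaluation order from register allocation (Sethi and Ullman, 1970) and the balanced splitting of trees from Spira (1971).

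## 2 Σ-grammars

We recall the framework of Yoshinaka (2015). A *signature* $\Sigma=\langle\Omega,\mathbb F,O_*\rangle$ consists of a possibly infinite family $\Omega$ of disjoint sets called *sorts*, a family $\mathbb F$ of total functions from products of sorts to sorts, and a distinguished sort $O_*$. Objects, contexts, functions and grammars are given by finite codes. Their *size* $|\cdot|$ is the length of the code.

A *Σ-grammar* $G$ has finitely many sorted nonterminals, initial symbols of sort $O_*$, and well-sorted rules $X_0\leftarrow f\langle X_1,\dots,X_n\rangle$. Evaluating the functions in a derivation tree gives its *yield*. We write $\mathcal S(G,X)$ for the set of yields of trees rooted in $X$. A tree is *complete* if its root is initial, and $\mathcal L(G)$ is the set of yields of complete trees. Removing a subtree rooted in $X$ from a complete tree determines a function into $O_*$, whose code $c$ is a *context* of $X$. Its value at $s$ is $c\odot s$.

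Below, $s$ and $c$ range over the yields (*substructures*) and contexts of arbitrary Σ-grammars, and all expressions are well-sorted. For $d\in O_*$, the sets $\mathbb S_{|d}$ and $\mathbb C_{|d}$ collect the $s$ and the $c$ occurring in equations $c\odot s=d$. The set $\mathbb F_{|d}$ collects the $f$ occurring in equations $c\odot f(s_1,\dots,s_n)=d$.

Write $s\equiv_L t$ if $c\odot s\in L\iff c\odot t\in L$ for all $c$. A grammar $G$ for $L$ is *congruential* if each $\mathcal S(G,X)$ lies within one class of $\equiv_L$. It is *context-deterministic* if, for each context $c$ of each $X$, the sets $\mathcal S(G,X)$ and $\{s\mid c\odot s\in L\}$ are mapped into $L$ by the same contexts.

**Assumption 1.** *Sorts, the values $f(s_1,\dots,s_n)$ and $c\odot s$, and the truth of $d\in\mathcal L(G)$ are computable in polynomial time.*

**Assumption 2.** *All functions have arity at most a constant $p\ge2$.*

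**Assumption 3.** *The sets $\mathbb S_{|d}$, $\mathbb C_{|d}$ and $\mathbb F_{|d}$ can be listed in time polynomial in $|d|$.*

**Assumption 4.** *Yields have size polynomial in the size of their derivation trees.*

These are Yoshinaka's assumptions. The original Assumption 3 allows supersets to be listed, but these can be filtered in polynomial time. We consider two more conditions.

**Assumption 4′.** *The number of leaves of a complete derivation tree is polynomial in the size of its yield.*

We call $\Sigma$ *size-linear* if, for some constant $\alpha$, we always have $|c\odot s|\le\alpha(|c|+|s|)$ and $|c|,|s|\le\alpha|c\odot s|$.

**Example 1.** CFGs in Chomsky normal form (CNF) are the grammars over the signature with one sort $\Delta^+$, the letters of $\Delta$ as constants, and concatenation. This signature is size-linear and satisfies all five assumptions. Adding the empty string destroys Assumption 4′ but preserves size-linearity.

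## 3 Learning model

Let $G_*$ be the target grammar and $L_*=\mathcal L(G_*)$. A *membership query* (MQ) asks whether an object belongs to $L_*$. An *equivalence query* (EQ) submits a Σ-grammar, which need not be congruential. If it generates $L_*$, learning ends. Otherwise the teacher chooses a counterexample, which is *positive* if it belongs to $L_*$ and *negative* if not.

Following Angluin (1987), we require time bounds to hold at every moment of a run. Thus the *time complexity* $T(N)$ of a learner is the largest number of steps it can take, on a target of size at most $N$, before it ends or receives a counterexample larger than $N$. We write $\ell$ for the largest size of a counterexample so far, taken to be at least 2.

Under Assumptions 1–3, context-deterministic grammars are learnable in polynomial time (Yoshinaka, 2015, Theorem 5). Every MQ of that learner has the form $c\odot s$ or $c\odot f(s_1,\dots,s_n)$, with all the parts taken from counterexamples.

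## 4 Learning with few grafts

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 learns congruential Σ-grammars in time $2^{N^{O(1)}}$. If Assumption 4′ holds, the time is $2^{(\log N)^{O(1)}}$. If $\Sigma$ is size-linear, or if Assumptions 4 and 4′ both hold, the time is polynomial.*

We use the hypothesis of Yoshinaka's primal learner. Let $K$, $F$ and $J$ be finite sets of substructures, functions and contexts. The grammar $\mathrm{Primal}(K,F,J)$ has a nonterminal $[\![s]\!]$ for each $s\in K$, which is initial if $s\in L_*$. For $f\in F$, it has the rule $[\![s_0]\!]\leftarrow f\langle[\![s_1]\!],\dots,[\![s_n]\!]\rangle$ unless some $c\in J$ satisfies

$$c\odot s_0\in L_*\quad\text{and}\quad c\odot f(s_1,\dots,s_n)\notin L_*.\tag{1}$$

Let $\tau$ be a complete derivation tree of this grammar with yield $d$, and let $[\![s_v]\!]$ be the nonterminal at node $v$. For a set $A$ of pairwise incomparable nodes, the *hybrid* $d[A]$ is obtained by evaluating $\tau$ with $s_v$ in place of the subtree at each $v\in A$. We call the members of $A$ *grafts*.

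**Algorithm 1** Learning congruential grammars

1. Let $K=F=J=\varnothing$.
2. Submit $\hat G=\mathrm{Primal}(K,F,J)$, and halt if it is correct.
3. If the counterexample $d$ is positive, add $\mathbb S_{|d}$ to $K$ and $\mathbb F_{|d}$ to $F$.
4. If it is negative, find a complete derivation tree $\tau$ of $d$ in $\hat G$. Let $e=\mathrm{Descend}(\text{root},\varnothing)$ and add $\mathbb C_{|e}$ to $J$.
5. Return to step 2.

The procedure $\mathrm{Descend}(v,A)$ lists the children of $v$ as $v_1,\dots,v_n$ in nonincreasing order of their numbers of leaves. If $d[A\cup\{v_1,\dots,v_n\}]\notin L_*$, it returns $d[A\cup\{v\}]$. Otherwise it finds the least $i$ with $d[A\cup\{v_1,\dots,v_i\}]\in L_*$ and returns $\mathrm{Descend}(v_i,A\cup\{v_1,\dots,v_{i-1}\})$. The order of the children is the essential change from Yoshinaka's procedure WitnessP.

**Lemma 1.** *Algorithm 1 asks $N^{O(1)}$ EQs.*

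*Proof.* Call a nonterminal $X$ of $G_*$ *seen* if $K$ contains some $s_X\in\mathcal S(G_*,X)$. Consider a rule $X_0\leftarrow f\langle X_1,\dots,X_n\rangle$ whose nonterminals are seen and whose function is in $F$. Congruentiality gives $s_{X_0}\equiv_{L_*}f(s_{X_1},\dots,s_{X_n})$, so $\hat G$ has the corresponding rule. If $X$ is seen and initial, then $[\![s_X]\!]$ is initial. Hence a $G_*$-derivation of a positive counterexample uses an unseen nonterminal or a function outside $F$, and step 3 supplies it. There are therefore at most $2N$ positive counterexamples, and $K$ and $F$ have polynomial total size.

Every call of Descend satisfies $d[A\cup\{v\}]\in L_*$ and $d[A]\notin L_*$. This holds at the root, and the choice of $i$ preserves it. In particular, the procedure returns at a leaf at the latest. At the last call, the context of $v$ in the hybrid belongs to $\mathbb C_{|e}$ and satisfies (1) for the rule used at $v$. So each negative counterexample permanently removes one of polynomially many candidate rules. □

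**Lemma 2.** *If $\tau$ has $\lambda$ leaves, every hybrid used by Descend has at most $(p-1)\log_2\lambda+p$ grafts.*

*Proof.* The set $A$ grows only when $i\ge2$. It then gains at most $p-1$ members, and $v_i$ has at most half as many leaves as $v$. Each hybrid adds at most $p$ nodes to $A$. □

A graft may enlarge an object polynomially, so performing $k$ grafts one at a time gives only the bound $\ell^{2^{O(k)}}$. The next lemma improves this to $\ell^{k^{O(1)}}$. Let $\varphi$ be a nondecreasing function on the integers $x\ge2$, with $\varphi(x)\ge x$, such that $|c\odot s|\le\varphi(x)$ whenever $c\in\mathbb C_{|e}$, $s\in\mathbb S_{|e'}$ and $|e|,|e'|\le x$. We write $\varphi^j$ for its $j$-th iterate.

**Lemma 3.** *If $|A|\le(1+1/p)^j$, then $|d[A]|\le\varphi^{j+1}(\ell)$.*

*Proof.* We have $d[\varnothing]=d$ and $d[\{v\}]=c\odot s_v$, where $c\in\mathbb C_{|d}$ and $s_v$ is a substructure of a counterexample. This settles the case $|A|\le1$.

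Let $k=|A|\ge2$ and proceed by induction on $j$. The *weight* of a node is the number of grafts at or below it. Starting at the root, move to a heaviest child as long as the current weight exceeds $kp/(p+1)$. A node of such weight is not a graft, since its weight exceeds 1, so its weight is the sum of those of its children. We stop at a node $v$ of weight greater than $k/(p+1)$ and at most $kp/(p+1)$.

Let $A_1$ be the set of grafts at or below $v$, and let $A_2=A-A_1$. Both have at most $(1+1/p)^{j-1}$ members. Decompose $d[A]=c\odot s$ at $v$. The value $s$ depends only on $A_1$, and the context $c$ only on $A_2$. Therefore $s\in\mathbb S_{|d[A_1]}$ and $c\in\mathbb C_{|d[A_2]}$, and the induction hypothesis gives $|d[A]|\le\varphi(\varphi^j(\ell))$. □

*Proof of Theorem 1.* To find $\tau$, compute bottom-up all pairs $(X,s)$ with $s\in\mathbb S_{|d}\cap\mathcal S(\hat G,X)$, recording the first rule application that produces each pair. This represents $\tau$ by an acyclic graph of polynomial size, on which leaves can be counted in binary. In particular $\tau$ has polynomial height.

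A hybrid is computed by reevaluating the paths from its grafts to the root. Every intermediate value is a substructure of the hybrid, so by Assumption 3 it is at most polynomially larger than the hybrid. By Lemma 1, the total time is thus polynomial in $N$ and the largest size $H$ of a hybrid used.

Let $k\ge2$ be the bound of Lemma 2. Since $\tau$ has polynomial height, $k=N^{O(1)}$. Under Assumption 4′, $k=O(\log N)$. Assumptions 1 and 3 allow $\varphi(x)=x^\alpha$ for a constant $\alpha$. Lemma 3 with $j=O(\log k)$ then gives $H\le\ell^{k^{O(1)}}$, which proves the first two claims. For a size-linear signature we may take $\varphi$ linear, and get $H\le k^{O(1)}\ell$.

Finally, suppose that Assumptions 4 and 4′ hold. Each $s\in K$ belongs to $\mathbb S_{|d'}$ for a counterexample $d'$. In some Σ-grammar, $s$ has a derivation tree with no yield repeated along a path. Its height is at most the cardinality of $\mathbb S_{|d'}$. It has polynomially many leaves, since it extends to a complete tree for $d'$. So these trees, and likewise $\tau$, have polynomial size. Every hybrid therefore has a derivation tree of polynomial size, and Assumption 4 bounds $H$. □

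## 5 The context-free case

**Definition 1.** A queried string *has at most $k$ pieces* if it is a concatenation of at most $k$ strings, each a single letter or a substring of a counterexample already received.

On CFGs in CNF, the queries of the dual learner have at most four pieces.

**Theorem 2.**

(a) *On congruential CFGs in CNF, Algorithm 1 runs in polynomial time, and its MQs have at most $2\log_2\ell+8$ pieces.*

(b) *Let $n=3^h$ be sufficiently large. For every learner whose MQs have at most $h$ pieces, there are a congruential target in CNF of size $n^{O(1)}$ over five letters and a teacher with the following property. Until the learner has asked $2^{n/2}$ queries or submitted a CFG larger than $2^{n/2}$, it does not succeed, and all its counterexamples have length $O(n^9)$.*

Part (b) rests on Lemmas 4–6.

### 5.1 Majority trees

Fix a set of *payloads*, some of which are assigned a *colour*. A *majority tree* is a complete ternary tree with a payload at each leaf. Given a set $Q$ of payloads, give a leaf the value 1 if its payload is in $Q$ and 0 otherwise. Give an inner node the majority value of its children. We write $\mathrm{val}_Q(t)$ for the value at the root of $t$.

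A tree is *pure* if all its payloads are coloured and have the same colour. The edge from a node to a child is *dead* if the other two children are pure of the same colour, and *live* otherwise. The *exposure* $\rho(t)$ is the largest number of live edges on a path from the root to a leaf.

**Lemma 4.** *Let $t$ have height $h$ and $\rho(t)<h$. Suppose that $Q$ and $Q'$ agree on the coloured payloads of $t$, and that membership of those payloads depends only on their colour. Then $\mathrm{val}_Q(t)=\mathrm{val}_{Q'}(t)$.*

*Proof.* Change the values of the uncoloured leaves one at a time. The path to any such leaf contains a dead edge. At the upper end of that edge, the other two children have equal values, so the change goes no higher. □

### 5.2 Hard languages

Let $n=3^h$. A *slot* is a string of $n^7$ bits. A *block* is a triple $(x,y,z)$ of slots, and is *flat* if $x=y=z$. A payload is a sequence of $n$ blocks. It has the colour *good* if all its blocks are flat, and *bad* if none is. Other payloads are uncoloured. Let $\mathrm{Good}$ be the set of good payloads.

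A *secret* is a tuple $a=(a_1,\dots,a_n)$ of vectors of $2n^7$ bits. Let $Q_a$ consist of the payloads whose $i$-th block $(x,y,z)$ satisfies, for every $i$,

$$a_i\cdot(x+y,\;x+z)=0\quad\text{over }\mathrm{GF}(2).$$

A deterministic automaton recognizes $Q_a$ with four states per position. It records the current partial sum and whether an earlier block has failed.

Every good payload is in $Q_a$. A given bad payload is in $Q_a$ for a fraction $2^{-n}$ of the secrets. Call $a$ *generic* for a majority tree $t$ of height $h$ if $Q_a$ contains no bad payload of $t$. All but a fraction $n2^{-n}$ of the secrets are generic for $t$. By Lemma 4,

$$\rho(t)<h\ \text{ and }\ a\text{ generic for }t\quad\Longrightarrow\quad\mathrm{val}_{Q_a}(t)=\mathrm{val}_{\mathrm{Good}}(t).\tag{2}$$

We write trees with the five letters $0$, $1$, $\#$, $[$ and $]$. A payload is written $\#x_1\#y_1\#z_1\#\cdots\#z_n\#$. A *word for* a tree has the form

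$$\kappa\,[\,\beta\,]\,\kappa^R.$$

Here $\kappa\in\{0,1\}^n$ is the *key* of the root and $\kappa^R$ is its reversal. The *body* $\beta$ is the written payload for a leaf, and otherwise the concatenation of words for the three subtrees. Different nodes may have different keys. Let $L_a$ be the set of words for trees $t$ of height $h$ with $\mathrm{val}_{Q_a}(t)=1$. All these words have the same length $\ell_n=O(n^9)$.

**Lemma 5.** *$L_a$ has a congruential grammar in CNF with $O(\ell_n)$ nonterminals and rules.*

*Proof.* Fix one binary bracketing of the $\ell_n$ positions. To each opening bracket attach the following payload letter by letter, or the following three subtree words one by one. Then attach the closing bracket, and then the key letters, alternately on the left and on the right.

Take a nonterminal $(I,E)$ for each interval $I$ of the bracketing and each class $E$ of $\equiv_{L_a}$ that contains the content of $I$ in some word of $L_a$. Take the rules that words of $L_a$ use along the bracketing, and make the nonterminals of the whole interval initial. Since $\equiv_{L_a}$ is a congruence, $(I,E)$ derives only members of $E$. So the grammar generates $L_a$ and is congruential.

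It remains to show that each interval has boundedly many classes. Its content is a concatenation of at most four strings of fixed lengths, each a letter or of one of the following kinds.

- The string is $[u$, where $u$ is a nonempty prefix of a written payload. In a word of $L_a$ it can occur only at the opening bracket of a leaf. Its class is determined by its length and the state of the automaton.
- The string is $u[\beta]u^R$, where $u$ is a suffix of a key and $\beta$ is a body. Its outer brackets match, so wherever it occurs in a word of $L_a$, the string $\beta$ is the body of a node. Its class is determined by $|u|$, $|\beta|$ and the value of that node. □

**Lemma 6.** *Let $n$ be sufficiently large, and consider the words for trees of height $h$ in which all keys equal a given $\kappa$. If a grammar in CNF with at most $2^n$ nonterminals generates all such words for pure good trees, then it generates one for a pure bad tree.*

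*Proof.* For a *seed* $y\in\{0,1\}^{n^4}$, let $w_y$ be the word in which every slot is $y^{n^3}$. Fix a derivation tree of each $w_y$.

Call a node *marked* if its span contains a $\#$, and a *fork* if it has two marked children. A *top* is the root or a child of a fork. There are at most $4n^2$ letters $\#$, hence at most $8n^2$ tops. From a top $u$, follow marked children to the first fork or marked leaf $u'$, possibly $u$ itself. The *region* of $u$ is the span of $u$ minus the span of $u'$. The regions partition the positions not holding a $\#$. Each region consists of at most two intervals free of $\#$, so it meets at most two slots.

The *skeleton* of the derivation tree lists the nonterminals and spans of all the pairs $u,u'$. There are at most $(2^n\ell_n^2)^{16n^2}=2^{O(n^3)}$ skeletons. So some set $Y$ of $n^2+1$ seeds shares a skeleton.

For each top $u$ independently, choose a uniformly random seed in $Y$ and use the part of its derivation tree between $u$ and $u'$. Keep the rules at forks and marked leaves from any one of the trees. Since the skeletons agree, the result is a derivation tree. Its yield agrees with the words $w_y$ outside the slots.

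Fix a block. Its first slot is covered by at most $16n^2$ intervals of regions. So some region $R$ contains $n^4$ consecutive positions of that slot, and different seeds put different strings in those positions. The region $R$ misses one of the other two slots of the block. Once the seeds of all other regions are fixed, that slot is fixed, and at most one seed for $R$ makes the block flat.

Each of the $n^2$ blocks is therefore flat with probability at most $1/(n^2+1)$. For some choice of seeds, none is flat. □

*Proof of Theorem 2.* (a) The time bound follows from Theorem 1. By Lemma 2, a hybrid has $k\le\log_2\ell+2$ grafts, hence at most $2k+1$ pieces. The two strings of a context of the hybrid have at most $2k+2$ pieces together. Testing (1) adds at most two more.

(b) The teacher answers without choosing a secret, as follows.

On an EQ, it picks a key not used before. A CFG of size at most $2^{n/2}$ has, up to the empty string, an equivalent in CNF with at most $2^n$ nonterminals. By Lemma 6, the hypothesis omits a word for a pure good tree or generates a word for a pure bad tree, in either case with the new key at every node. The teacher returns that word.

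On an MQ that is a word for a tree $t$ of height $h$, it answers $\mathrm{val}_{\mathrm{Good}}(t)$. It rejects all other strings.

We claim that every tree $t$ queried in an MQ has $\rho(t)<h$. The pieces of the query are separated by at most $h-1$ cuts. Consider the edge from a node with word $\kappa[w_1w_2w_3]\kappa^R$ to its $i$-th child. Call the substrings

$$\kappa[w_1\cdots w_{i-1}\qquad\text{and}\qquad w_{i+1}\cdots w_3]\kappa^R$$

the *margins* of the edge. Suppose that no cut falls strictly inside either margin. Then each margin is a substring of a counterexample. In a counterexample, every opening bracket is preceded by its key and every closing bracket is followed by the reversed key. So both margins come from the unique counterexample with key $\kappa$. That counterexample is pure, and hence the edge is dead. The margins of the edges on a path are pairwise disjoint, so a path has at most $h-1$ live edges. This proves the claim.

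Each query and its answer involve at most one tree. Since $\lceil2^{n/2}\rceil\, n2^{-n}<1$, some secret $a$ is generic for all these trees. By (2), all answers and counterexamples are correct for $L_a$. Lemma 5 supplies the target grammar. □

## 6 Hard signatures

We now turn exposure into size. The signatures of this section use padded codes, and serve to show what does and does not follow from the assumptions. Theorem 2 involves no such choice of coding.

**Theorem 3.** *For every integer $r\ge2$, there are two signatures satisfying Assumptions 1–3 over which every learner of congruential grammars has time complexity $2^{\Omega((\log N)^r)}$. One of them also satisfies Assumption 4′, and the other also satisfies Assumption 4.*

The first signature shows that the quasi-polynomial bound of Theorem 1 is optimal, in the sense that no single exponent of $\log N$ serves all signatures.

The second contradicts Theorem 3 of Yoshinaka (2015), read with the convention of Section 3. That theorem asserts, under Assumptions 1–4, a time polynomial in the size of the target and the total size of the counterexamples. Its algorithm asks polynomially many EQs, so this time would be $N^{O(1)}$. The gap is in Lemma 6 of that paper, which applies Assumption 4 to derivation trees whose sizes have not been bounded. Either condition in the last sentence of our Theorem 1 restores polynomial time.

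The construction has the following parameters. There is a fixed integer $r\ge1$. For each power $n$ of 3 there are numbers $h$, $b$ and $m\ge n$, and a partial colouring of the payloads $\{0,1\}^m$. The numbers are polynomially bounded, and they and the colouring are computable in time polynomial in $n$. The sorts and functions are these.

- $P_j=\{0,1\}^j$ for $j\ge0$. There are a constant in $P_0$ and two functions $P_j\to P_{j+1}$ that append a bit.
- $B_j=\{1^j\}$ for $j\ge0$. There are a constant in $B_0$ and a function $B_j\times B_j\to B_{j+1}$. These sorts serve only to enlarge derivation trees.
- $T_{n,i}$ for $0\le i\le h$ consists of the majority trees of height $i$ over $\{0,1\}^m$, with children *unordered*. A function $P_m\times B_b\to T_{n,0}$ makes a leaf, and functions $T_{n,i}^3\to T_{n,i+1}$ make inner nodes.
- $O_*$ is the disjoint union of copies of the sorts $T_{n,h}$, with an injection from each. We identify a tree with its copy.

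Every code begins with the sorts concerned, with indices in unary. The *short form* of a leaf is its payload. The short form of any other tree is the sorted list of the short forms of its distinct children, with their multiplicities. The code of a tree $t$ consists of its short form and $2^{\rho(t)^r}$ blanks.

A context other than the identity determines a path in a majority tree, from the root to the hole or to the leaf containing the hole. Its code lists the codes of the pairs of siblings along this path. If the hole has sort $P_j$ or $B_j$, the code also gives the bits of that leaf not supplied by the hole. It ends with $2^{k^r}$ blanks, where $k$ is the number of live edges on the path. This number depends only on the siblings.

**Lemma 7.** *The signature satisfies Assumptions 1–3. It satisfies Assumption 4 if $r=1$ or if always $b\ge h^r$. It satisfies Assumption 4′ if always $b=0$ and $3^h\le n$. If a deterministic automaton with $n^{O(1)}$ states recognizes $Q\subseteq\{0,1\}^m$, then*
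$$L_{n,Q}=\{t\in T_{n,h}\mid\mathrm{val}_Q(t)=1\}$$
*has a congruential grammar of size $n^{O(1)}$.*

*Proof.* The arity is at most 3. Short forms can be composed in polynomial time, and purity and exposure can be computed from them by recursion. For composition it remains to bound the number of blanks.

Let $c$ have $k$ live edges on its path. Let $M$ be the maximum of $k$, the exposures of the siblings in $c$, and the exposure of $s$ if $s$ is a tree. A path in $c\odot s$ follows the path of $c$ to its end or leaves it by one edge into a sibling. So $\rho(c\odot s)\le2M+1$. Since $(2M+1)^r\le3^rM^r+1$, the code of $c\odot s$ has at most $2(|c|+|s|)^{3^r}$ blanks. Making an inner node raises the largest exposure by at most one, and the same estimate applies.

Conversely, a decomposition $d=c\odot s$ is determined by a node of the short form of $d$ and the sort of the hole. There are polynomially many choices. The number $k$ and the exposures of all subtrees are at most $\rho(d)$, so all the codes have size polynomial in $|d|$. The functions used are read off in the same way. This gives Assumption 3. Membership in $\mathcal L(G)$ is decided bottom-up over $\mathbb S_{|d}$, which completes Assumption 1.

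A derivation tree of $t\in T_{n,i}$ has at least $3^i(m+2^b)$ nodes. Apart from the blanks, the code of $t$ has length $O(3^im)$. There are at most $2^{i^r}$ blanks, which is at most $3^i$ if $r=1$ and at most $2^b$ if $b\ge h^r$. The other sorts are immediate, so Assumption 4 holds in these cases. If $b=0$ and $3^h\le n$, a complete derivation tree of $d$ has $2\cdot3^h\le2|d|$ leaves.

For $L_{n,Q}$, take a nonterminal for each sort $P_j$ with $j\le m$ and each state, for each $B_j$ with $j\le b$, and for each $T_{n,i}$ and each value. Add an initial symbol for the trees of height $h$ and value 1. The rules compute states and majorities. Objects derived from the same nonterminal are interchangeable in every context. □

*Proof of Theorem 3.* Take $h=\log_3n$, $m=3n^8$, and the colouring of Section 5.2. Take $b=0$ for the first signature and $b=h^r$ for the second. Pure trees have exposure 0. So some $N=n^{O(1)}$ bounds the sizes of the pure trees in $T_{n,h}$ and of the grammars for the languages $L_{n,Q_a}$.

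Let $n$ be so large that $2^{h^r}\le2^{n/2}$, and run a learner for $2^{h^r}-1$ steps. Answer an MQ on $t\in T_{n,h}$ by $\mathrm{val}_{\mathrm{Good}}(t)$, and reject all other objects. The learner has no time to write $2^{h^r}$ blanks, so every such $t$ has $\rho(t)<h$.

On an EQ with grammar $G$, return a pure good tree of $T_{n,h}$ that $G$ omits, or a pure bad one that $G$ generates. To see that one exists, fix a key and translate $G$ into a CFG as follows. Discard the unproductive nonterminals and those of sorts $T_{n',i}$ with $n'\ne n$. Erase the nonterminals of sorts $B_j$. Let the remaining rules insert the letters $\#$, the brackets and the key, and write each ternary rule in all six orders. The resulting CFG has size $n^{O(1)}|G|$. It generates exactly the words, with that key throughout, for all orderings of the trees in $\mathcal L(G)\cap T_{n,h}$. For large $n$, Lemma 6 applies to its CNF.

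As before, some secret $a$ is generic for all the trees involved. By (2), we have described a legitimate unfinished run on $L_{n,Q_a}$. Thus $T(N)\ge2^{h^r}-1$ with $h=\Omega(\log N)$. Since $T$ is nondecreasing and $n$ ranges over all large powers of 3, the theorem follows. □

Without Assumption 4′, a short object can describe a majority tree of linear height. This suggests that the first bound of Theorem 1 is also tight. We prove this only conditionally, under the following hypothesis of subexponentially secure pseudorandom functions in $\mathrm{NC}^1$. See Naor and Reingold (2004) for candidates.

**Hypothesis.** *There are $0<\epsilon<1$ and, for each $n$, a distribution on functions $g\colon\{0,1\}^n\to\{0,1\}$ computed by circuits of fan-in two and depth $O(\log n)$, with the following property. Every probabilistic oracle algorithm running in time $2^{n^\epsilon}$ distinguishes $g$ from a uniformly random function with advantage at most $1/2$, for all large $n$.*

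**Theorem 4.** *Under the Hypothesis, there are a signature satisfying Assumptions 1–4 and $\delta>0$ such that no learner of congruential grammars has time complexity $O(2^{N^\delta})$.*

*Proof.* A circuit of fan-in two and depth $D$ is computed by a branching program of width 5 and length at most $4^D$ (Barrington, 1989). So all the functions $g$ have such programs of one length $q=n^{O(1)}$. As in Pitt and Warmuth (1990) and Kearns and Valiant (1994), a deterministic automaton of polynomial size runs the program on $x^q$ by reading one bit from each copy of $x$. It recognizes a set $Q_g\subseteq\{0,1\}^{nq}$ that contains $x^q$ exactly when $g(x)=1$.

Take $r=1$, $h=n$, $b=0$ and $m=nq$. Give the payload $x^q$ the colour $x$, and leave other payloads uncoloured. Let $d_x\in T_{n,h}$ be the pure tree of colour $x$. Its short form mentions the payload only once. So some $N=n^{O(1)}$ bounds the sizes of all $d_x$ and of the grammars for $L_{n,Q_g}$.

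Choose $\delta$ with $N^\delta=o(n^{\epsilon/2})$, and suppose that a learner has time complexity $O(2^{N^\delta})$. For large $n$, we then have $T(N)\le U=\lfloor2^{n^{\epsilon/2}}\rfloor$. Given an oracle $\Phi\colon\{0,1\}^n\to\{0,1\}$, simulate the learner for $U$ steps as follows.

- Answer an MQ on $t\in T_{n,h}$ by $\mathrm{val}_{Q'}(t)$, where $Q'=\{x^q\mid\Phi(x)=1\}$, evaluating it on the short form. Answer all other MQs negatively.
- On an EQ with grammar $G$, draw $n$ independent random strings $x$ and compare the truth of $d_x\in\mathcal L(G)$ with $\Phi(x)$. If some comparison fails, return that $d_x$. If all succeed, stop and accept.

Reject if the simulation ends without acceptance. This takes time polynomial in $U$ and $n$, hence at most $2^{n^\epsilon}$ for large $n$.

Suppose that $\Phi=g$. Since $U<2^n$, every queried tree has exposure less than $h$. By Lemma 4, all answers are correct for $L_{n,Q_g}$. The learner therefore submits a correct grammar within $U$ steps unless we have accepted earlier. So we accept with probability 1.

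Suppose that $\Phi$ is uniformly random. Only $2^{o(n)}$ oracle calls are made, so a newly drawn $x$ has been used before with probability $o(1)$. Conditionally on the past, each comparison thus succeeds with probability at most $2/3$. We accept with probability at most $U(2/3)^n=o(1)$. This contradicts the Hypothesis. □

## References

Dana Angluin. 1987. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106.

Dana Angluin. 1990. Negative results for equivalence queries. *Machine Learning*, 5(2):121–150.

Pranjal Awasthi, Vitaly Feldman, and Varun Kanade. 2013. Learning using local membership queries. In *COLT*. arXiv:1211.0996.

David A. Barrington. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38(1):150–164.

Galit Bary-Weisberg, Amit Daniely, and Shai Shalev-Shwartz. 2016. Distribution free learning with local queries. arXiv:1603.03714.

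Alexander Clark. 2010. Distributional learning of some context-free languages with a minimally adequate teacher. In *ICGI*, LNCS 6339, pp. 24–37. Springer.

Michael Kearns and Leslie Valiant. 1994. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1):67–95.

Moni Naor and Omer Reingold. 2004. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51(2):231–262.

William Ogden, Rockford J. Ross, and Karl Winklmann. 1985. An "interchange lemma" for context-free languages. *SIAM Journal on Computing*, 14(2):410–415.

Leonard Pitt and Manfred K. Warmuth. 1990. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41(3):430–467.

Ravi Sethi and Jeffrey D. Ullman. 1970. The generation of optimal code for arithmetic expressions. *Journal of the ACM*, 17(4):715–728.

Hiromi Shirakawa and Takashi Yokomori. 1993. Polynomial-time MAT learning of c-deterministic context-free grammars. *Transactions of Information Processing Society of Japan*, 34:380–390.

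Philip M. Spira. 1971. On time-hardware complexity tradeoffs for Boolean functions. In *Fourth Hawaii International Conference on System Sciences*, pp. 525–527.

Ryo Yoshinaka. 2015. General perspective on distributionally learnable classes. In *Proceedings of the 14th Meeting on the Mathematics of Language*, pp. 87–98.
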